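# Limits of Photonic Differential Privacy: Width Thresholds for Input-Independent Feedback Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Photonic Differential Privacy adds noise to the feedback signal of Direct Feedback Alignment instead of to the gradient. We study how much such noise can protect in a favorable setting: one first-layer update, at Gaussian weights, on $m$ random inputs of dimension $d$. The batch size $m$ and width $n$ are polynomial in $d$, and the activation has a bounded derivative of non-constant modulus.

For Gaussian inputs, any non-vanishing feedback that is independent of the inputs forces $e^\varepsilon-1\gtrsim d\sqrt n/m$ when $\delta\lesssim1/m$, whatever its law, magnitude or correlations. For the usual activations and $m\gtrsim d\sqrt n$, strong Gaussian noise matches this on random data up to a factor $\sqrt{\log(1/\delta)}$, provided $\delta$ is not exponentially small.

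For binary inputs, ReLU, $m\gtrsim d$ and Gaussian noise that dominates the learning signal, we recover the **whole batch exactly** once $n\gtrsim m^2/d$, however large the noise is. This width is optimal up to a constant. The reconstruction takes exponential time.

## 1 Introduction

Models trained on sensitive records can disclose them. The standard defense is to add independent noise to each coordinate of a clipped gradient [1], which gives Differential Privacy (DP).

Ohana et al. [2] proposed to let the hardware supply the noise. Direct Feedback Alignment (DFA) [3] trains each layer with a random projection of the output error. An Optical Processing Unit computes this projection with tunable measurement noise. Their privacy bound contains a term that does not decrease with the noise level, and they leave a tighter analysis open.

One could hope to remove this term with a sharper proof, a better noise distribution, or a guarantee restricted to typical data. We show that a privacy floor survives all three changes, as long as the noise is independent of the inputs. The noise is multiplied by the inputs before release, so each neuron reports a random linear combination of the batch. A wide layer provides enough combinations to trace the records, and then to reconstruct them.

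### 1.1 Related work

Lee and Kifer [4] privatize DFA by perturbing the finished update, and our results do not affect their method. Gaussian combinations of records are private under a lower bound on the data covariance [5, 6, 7], and fail to be private when their supports differ [7, 8]. Our upper bound applies that known calculation. Our lower bound concerns arbitrary coefficient laws.

Fingerprinting arguments [9, 10] trace records from an accurate estimate, and quadratic scores were used for covariance estimation in [11]. We borrow their comparison of members with non-members. Here the update may be arbitrarily inaccurate, so an exact identity replaces the accuracy assumption.

Wang, Lee and Lei [12] reconstruct $\tilde O(d^{1/4})$ linearly independent inputs by correlating a gradient with Hermite polynomials of the weights. We adapt this idea to second moments. Liu et al. [13] extend their attack to additive gradient noise, with an error that grows with the noise. SPEAR [14] is exact for batches no larger than either dimension of the layer. Using high-degree scores to isolate many components comes from dictionary learning [15], and limits on reconstruction under DP appear in [16, 17]. Our reconstruction threshold is tight, allows $m\gg d$, and does not deteriorate as the noise grows.

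### 1.2 Motivations and contributions

Up to a known factor, the photonic update of first-layer neuron $j$ is

$$y_j=\sum_{i=1}^m s_{ij}\,\phi'(\langle w_j,x_i\rangle)\,x_i,\qquad s_{ij}=\underbrace{b_{ij}}_{\text{learning signal}}+\underbrace{g_{ij}}_{\text{noise}}.\tag{1}$$

In the model of Section 2, its privacy is governed by $\mu=d\sqrt n/m$.

**A lower bound for every noise law.** On Gaussian inputs, non-vanishing input-independent feedback forces $e^\varepsilon-1\gtrsim\mu$ when $\delta\lesssim1/m$ (Theorem 1). For the usual activations and small $\mu$, strong Gaussian noise nearly attains this (Theorem 2).

**A tight reconstruction threshold.** On binary inputs with $m\gtrsim d$ and strong Gaussian noise, the batch becomes recoverable at width $\Theta(m^2/d)$ for the usual activations. Recovery is exact for ReLU and leaky ReLU (Theorems 2 and 3).

**Reconstruction under any noise law.** For ReLU, binary inputs, $m\ge d$ and $n\ge m^7$, feedback independent of inputs and weights cannot hide an input that receives a fair share of it. That input is recovered with probability at least $1/2-o(1)$ (Theorem 4).

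## 2 Background

### 2.1 Learning with Direct Feedback Alignment

The first-layer matrix $W$ has independent rows $w_1,\dots,w_n\sim\mathcal N(0,I_d/d)$. The weights and the feedback matrix $B$ are public. The records (input, label) are i.i.d. and independent of these parameters. Inputs are either **Gaussian**, $\mathcal N(0,I_d)$, or **binary**, uniform on $\{\pm1\}^d$.

If $e_i$ is the output error on record $i$, its learning signal $b_i\in\mathbb R^n$ is $Be_i$ clipped to norm $\tau$. We write $S=(s_{ij})$ and $Y=(y_j)$, and call $\gamma_{ij}=\phi'(\langle w_j,x_i\rangle)$ a *gate*.

Throughout, we assume:

- $|\phi'|\le1$, and $\Gamma=(\phi')^2$ is not almost everywhere constant.
- $m,n\le d^A$ for a fixed $A\ge1$, and $d$ is sufficiently large.

Positive constants $c,C$ may change between occurrences. They depend only on $A$, $\phi$ and parameters declared fixed. $Z$ denotes a standard normal variable.

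Ohana et al. also offset and clip the last factor $x_i$ in (1). On binary inputs this only rescales it, provided the offset and clipping level sum to at most one. On Gaussian inputs we study (1) without this preprocessing.

### 2.2 Noise from Optical Processing Units

The model of [2] has independent $g_{ij}\sim\mathcal N(0,\sigma^2)$. Theorems 1 and 4 allow arbitrary laws, with $S$ independent of the inputs.

This independence holds on a simple instance that any general guarantee must cover. Initialize the output layer at zero and draw labels independently of inputs. Each $b_i$ then depends on its record only through the label. The noise may be Poisson, heavy-tailed, dependent on $b$, or correlated across records and neurons.

### 2.3 Differential Privacy

Two laws are $(\varepsilon,\delta)$-*close* if $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$, and likewise with $P,Q$ exchanged. DP requires closeness for all batches that differ in one record.

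**Remark 2.1.** Worst-case DP fails for (1) by the support obstruction of [7, 8]. Take leaky ReLU, Gaussian noise and $m$ copies of a binary input $x$. Every $y_j$ is parallel to $x$. After replacing one copy by $x'\ne\pm x$, almost surely none is. Thus the whole-layer conclusion of [2, Proposition 3] does not hold: it composes over columns that share their noise.

This degenerate example says nothing about typical batches, so we use a weaker requirement.

**Definition 2.1.** Let $x_0$ be a fresh input. The update is $(\varepsilon,\delta)$-*private on average* if, for each $i$, the laws of $(W,Y,x_i)$ and $(W,Y,x_0)$ are $(\varepsilon,\delta)$-close.

DP implies this property, by replacing record $i$ with a fresh record and integrating. We use three standard results.

**Fact 1** ([2, Proposition 1]; [18]). Put $\Sigma_t=(1-t)\Sigma_0+t\Sigma_1$ and $\ell(t)=\log\det\Sigma_t$. Consider nondegenerate Gaussians with covariances $\Sigma_0,\Sigma_1$ and mean difference $v$. If $\alpha>1$ and $\Sigma_\alpha\succ0$, their Rényi divergence is

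$$D_\alpha=\frac\alpha2v^\top\Sigma_\alpha^{-1}v-\frac{\ell(\alpha)-(1-\alpha)\ell(0)-\alpha\ell(1)}{2(\alpha-1)}.$$

Any two laws with $D_\alpha\le r$ in both directions are $(r+\frac{\log(1/\delta)}{\alpha-1},\delta)$-close.

**Fact 2** [19, Remark 5.40]. For $N\ge d$ i.i.d. vectors in $\mathbb R^d$ of bounded sub-Gaussian norm, the empirical second-moment matrix is within $C\sqrt{d/N}$ of its mean in operator norm, with probability at least $1-2e^{-d}$.

**Fact 3** (Bernstein; [20, Theorem 2.10]). If $\zeta_1,\dots,\zeta_n$ are independent and $\mathbb E|\zeta_j|^p\le p!\,rV^p$ for all integers $p\ge2$, then

$$\mathbb P\Big(\Big|\frac1n\sum_j(\zeta_j-\mathbb E\zeta_j)\Big|>t\Big)\le2\exp\Big(-cn\min\Big\{\frac{t^2}{rV^2},\frac tV\Big\}\Big).$$

## 3 Limits of Photonic Differential Privacy

### 3.1 A bounded high-pass filter

Low Hermite degrees of $\Gamma$ cause interference between neurons and between records, so we remove them. Let $h_l$ be the orthonormal Hermite polynomials. Set

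$$q=\lceil16(A+4)\rceil,\qquad Uf(t)=\mathbb Ef\big(t/2+\sqrt3Z/2\big),\qquad\Pi=\prod_{k=0}^{q-1}(I-2^kU).$$

**Lemma 1.** Let $f=\sum_l\hat f_lh_l$ satisfy $|f|\le1$. Then $|\Pi f|\le C$ and $\Pi f=\sum_{l\ge q}p_l\hat f_lh_l$ with $1/4\le p_l\le1$. For standard normals $Z,Z'$ of correlation $\rho$,

$$\kappa_f(\rho):=\mathbb E[f(Z)\,\Pi f(Z')]=\sum_{l\ge q}p_l\hat f_l^2\rho^l.$$

Moreover $\kappa_f(1)>0$ unless $f$ is almost everywhere constant.

*Proof.* The operator $U$ contracts the supremum norm, and $Uh_l=2^{-l}h_l$. Hence $\Pi$ multiplies $h_l$ by $p_l=\prod_{k<q}(1-2^{k-l})$. This vanishes for $l<q$, and otherwise lies between $\prod_{k\ge1}(1-2^{-k})>1/4$ and $1$. The formula follows from $\mathbb Eh_l(Z)h_k(Z')=\rho^l\mathbf 1_{l=k}$. If $\kappa_f(1)=0$, then $f$ is a bounded polynomial, hence constant. ∎

### 3.2 The privacy floor

**Theorem 1 (every noise law).** Let the inputs be Gaussian and independent of $(W,S)$. Suppose each column $s_{\cdot j}$ is nonzero with probability at least $1/2$. If the update is $(\varepsilon,\delta)$-private on average with $\delta\le c/m$, then

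$$e^\varepsilon-1\ge c\,\frac{d\sqrt n}{m}.$$

*Proof.* Put $v_j=w_j/\|w_j\|$. Call $W$ *good* if all $\|w_j\|\in[1/2,2]$ and $|\langle v_j,v_k\rangle|\le d^{-1/4}$ for $j\ne k$. This has probability $1-o(1)$. Until the last step, condition on a good $W$ and on $S$.

Let $\Gamma_j(t)=\Gamma(\|w_j\|t)$ and $\psi_j=\Pi\Gamma_j$. The map $a\mapsto\Gamma(a\,\cdot)$ is continuous from $[1/2,2]$ to Gaussian $L^2$. Lemma 1 and compactness give constants $M,\kappa_0>0$ with

$$|\psi_j|\le M,\qquad\mathbb E\,\Gamma_j(Z)\psi_j(Z)\ge\kappa_0,\qquad\mathbb E\,\Gamma_j(Z)\ge\kappa_0.$$

Let $u_j$ be the normalized projection of $y_j$ on $v_j^\perp$, or $0$ if this projection vanishes. With constants $\zeta,L$ chosen below, define

$$f_j(x)=\big(\langle u_j,x\rangle^2-\|u_j\|^2\big)\psi_j(\langle v_j,x\rangle),\qquad I_j(x)=\mathbf 1\{\langle u_j,x\rangle^2\ge\zeta d\},$$

$$F(x)=\sum_j\big(f_j(x)+L(d-2)I_j(x)\big).$$

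The score $F$ is computable from $(W,Y)$.

**Step 1: an identity valid for all coefficients.** Fix $j$, condition on the numbers $t_i=\langle v_j,x_i\rangle$, and put

$$a_i=\frac{s_{ij}\gamma_{ij}}{\big(\sum_ks_{kj}^2\gamma_{kj}^2\big)^{1/2}}.$$

If the denominator vanishes, set $a=0$; then $u_j=0$.

Otherwise, the projections $x_i^\perp$ on $v_j^\perp$ are independent standard Gaussian vectors. So $G=\sum_ia_ix_i^\perp$ is standard Gaussian in dimension $d-1$, and $u_j=G/\|G\|$. The residual $x_i^\perp-a_iG$ is independent of $G$ and has covariance $(1-a_i^2)I$. Therefore

$$\langle u_j,x_i\rangle\overset{\text{law}}=a_i\|G\|+\sqrt{1-a_i^2}\,Z,\tag{2}$$

with $Z$ independent of $G$. The second moment is $1+(d-2)a_i^2$. Averaging over the $t_i$ gives

$$\sum_i\mathbb Ef_j(x_i)=(d-2)\,\mathbb E\sum_ia_i^2\psi_j(t_i).\tag{3}$$

The magnitude of the feedback has cancelled.

**Step 2: each nonzero column contributes order $d$.** Put $\omega_i=s_{ij}^2/\|s_{\cdot j}\|^2$, and let $\omega_0$ be a small constant. We always have $\sum_ia_i^2\psi_j(t_i)\ge-M$.

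Suppose first that all $\omega_i\le\omega_0$. The sum $N=\sum_i\omega_i\Gamma_j(t_i)\psi_j(t_i)$ has mean at least $\kappa_0$ and variance at most $M^2\omega_0$. When $N\ge\kappa_0/2$,

$$\sum_ia_i^2\psi_j(t_i)=\frac N{\sum_i\omega_i\Gamma_j(t_i)}\ge\frac{\kappa_0}2.$$

By Chebyshev's inequality, (3) is at least $(d-2)\kappa_0/4$ if $\omega_0$ is small enough.

Suppose instead that some $\omega_i>\omega_0$. With probability at least $\kappa_0/2$ we have $\Gamma_j(t_i)\ge\kappa_0/2$, and then $a_i^2\ge\omega_0\kappa_0/2$. In (2), the event that $\|G\|^2\ge d/2$ and $a_iZ\ge0$ has probability at least $1/4$. Choosing $\zeta=\omega_0\kappa_0/4$ gives $\mathbb EI_j(x_i)\ge\kappa_0/8$. With $L=8(M+\kappa_0)/\kappa_0$, the column contributes at least $(d-2)\kappa_0$.

Zero columns contribute nothing, so

$$\sum_i\mathbb EF(x_i)\ge cd\cdot\#\{j:s_{\cdot j}\ne0\}.\tag{4}$$

**Step 3: a fresh input has a small score.** Condition also on $Y$. Since $u_j\perp v_j$, we have $\mathbb Ef_j(x_0)=0$ and $\mathbb Ef_j(x_0)^2\le2$.

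Expand $\psi_j$ in Hermite polynomials. The function $(\langle u_j,x\rangle^2-\|u_j\|^2)h_l(\langle v_j,x\rangle)$ is $1/\sqrt{l!}$ times the Wick product of two copies of $\langle u_j,x\rangle$ and $l$ copies of $\langle v_j,x\rangle$. Wick products of different orders are orthogonal. For equal orders, their inner product is the sum, over all matchings of the factors, of the products of covariances [21, Theorem 3.9].

For $j\ne k$, each of the $(l+2)!$ matchings pairs $v_j$ with $v_k$ at least $l-2$ times. Since $\|\psi_j\|_2,\|\psi_k\|_2\le1$, Cauchy–Schwarz gives

$$|\mathbb Ef_j(x_0)f_k(x_0)|\le\sup_{l\ge q}(l+2)^2d^{-(l-2)/4}\le1/n.$$

This holds however the directions $u_j$ are correlated. Hence $\mathbb E(\sum_jf_j(x_0))^2\le3n$. Also $\mathbb EI_j(x_0)\le2e^{-\zeta d/2}$, so

$$|\mathbb EF(x_0)|\le e^{-cd},\qquad\mathbb E|F(x_0)|\le2\sqrt n.\tag{5}$$

**Step 4: comparison.** Let $\tilde F(x)=F(x)$ if $W$ is good and $\|x\|^2\le2d$, and let it be zero otherwise. We have $|F(x)|\le Cn(d+\|x\|^2)$. Thus $|\tilde F|\le Cnd$, and the restriction on $x$ changes each expectation by at most $e^{-cd}$. Averaging (4) and (5) over $(W,S)$, we find an index $i$ with

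$$\mathbb E\tilde F(x_i)-\mathbb E\tilde F(x_0)\ge cnd/m.$$

Apply $(\varepsilon,\delta)$-closeness to the positive and negative parts of $\tilde F$. It bounds this difference by

$$(e^\varepsilon-1)\,\mathbb E|\tilde F(x_0)|+2\delta\|\tilde F\|_\infty\le2(e^\varepsilon-1)\sqrt n+C\delta nd.$$

For $\delta\le c/m$ the last term is at most half of the lower bound, and the claim follows. ∎

For the converse we assume

$$\inf_{0<|t|\le10}\big(\Gamma(t)+\Gamma(-t)\big)>0.\tag{6}$$

This holds for ReLU, leaky ReLU, tanh and sigmoid.

**Theorem 2 (Gaussian noise).** Assume (6), $m\ge Cd$, Gaussian or binary inputs, and independent $\mathcal N(0,\sigma^2)$ noise. Let each $b_i$ depend only on record $i$ and the public parameters, with $\|b_i\|\le\tau$. Put

$$\bar\mu^2=\frac{nd^2}{m^2}+\frac{\tau^2d}{\sigma^2m}.$$

1. If $e^{-c\min(n,d)}\le\delta\le1/2$, the update is $(\varepsilon,\delta)$-private on average with $\varepsilon=C\big(\bar\mu^2+\bar\mu\sqrt{\log(1/\delta)}\big)$.
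2. For binary inputs, let $\hat x\in\{\pm1\}^d$ be computed from $Y$, the public parameters and all records but the first. Then $\mathbb E|\langle\hat x,x_1\rangle|/d\le C(1+\bar\mu)/\sqrt d$.

*Proof.* Let $H_j=\sum_{i\ge2}\gamma_{ij}^2x_ix_i^\top$. For $\|w\|\le2$ and a unit vector $u$, Cauchy–Schwarz and Chebyshev's inequality give

$$\mathbb E\big[\langle u,x\rangle^2\mathbf 1\{|\langle w,x\rangle|>10\}\big]\le\sqrt{3\cdot4/100}<1/2.$$

The symmetry $x\mapsto-x$ and (6) then give $\mathbb E[\Gamma(\langle w,x\rangle)xx^\top]\succeq cI$ for almost every such $w$. By Fact 2, all $H_j\succeq cmI$ with probability $1-e^{-cd}$. Fix public parameters and other records for which this holds.

Compare two values of the first record, both with $\|x_1\|^2\le2d$. Under each, the rows $y_j$ are independent Gaussians. Subtract the other records' mean from row $j$ and multiply by $\sigma^{-1}H_j^{-1/2}$. The resulting law is

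$$\mathcal N(b_{1j}a/\sigma,\ I+aa^\top),\qquad a=\gamma_{1j}H_j^{-1/2}x_1,\qquad\|a\|^2\le\lambda:=Cd/m.$$

If $\alpha\lambda\le1/2$, then in Fact 1 we have $\Sigma_t\succeq I/2$ on $[0,\alpha]$, and

$$|\ell''(t)|=\|\Sigma_t^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_t^{-1/2}\|_F^2\le8\lambda^2.$$

The numerator of the determinant term equals $\alpha(\alpha-1)\ell''(t)/2$ for some $t\in[0,\alpha]$, so that term is at most $2\alpha\lambda^2$. The mean term is at most $2\alpha\lambda(b_{1j}^2+b_{1j}'^2)/\sigma^2$. Summing over rows,

$$D_\alpha\le C\alpha\bar\mu^2\qquad\text{for }1<\alpha\le cm/d.$$

For part 1, take $\alpha=1+\sqrt{\log(1/\delta)}/\bar\mu$, which is admissible because $\log(1/\delta)\le cn$. Apply Fact 1 with $\delta/2$ and integrate over the records. The excluded events have probability at most $\delta/2$.

For part 2, all the KL divergences are at most $C\bar\mu^2$. By convexity, so is the mutual information between the first record and $Y$. An estimate independent of $x_1$ satisfies $\mathbb Ee^{t|\langle\hat x,x_1\rangle|}\le2e^{t^2d/2}$. The Donsker–Varadhan inequality therefore gives

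$$t\,\mathbb E|\langle\hat x,x_1\rangle|\le C\bar\mu^2+\log2+t^2d/2.$$

Take $t=(1+\bar\mu)/\sqrt d$, and add the probability $e^{-cd}$ of the excluded event. ∎

**Remark 3.1.** Suppose $\mu\le1$, $\sigma^2\ge\tau^2m/(nd)$, and both theorems apply. Gaussian noise then achieves $\varepsilon\lesssim\mu\sqrt{\log(1/\delta)}$, while every law covered by Theorem 1 needs $\varepsilon\gtrsim\mu$. Redesigning such noise can gain at most a factor of order $\sqrt{\log(1/\delta)}$.

### 3.3 Reconstructing the batch from the noise

Let $f$ be the odd part of $\Gamma$ if that part is not almost everywhere zero, and the even part otherwise. Put $\psi=\Pi f/\kappa_f(1)$.

> **Algorithm 1: reconstruction from one update.** Input: $W$, $Y$ and an accuracy $\eta$.
>
> 1. For each $x\in\{\pm1\}^d$, compute $T(x)=\frac1{nd^2}\sum_j\langle y_j,x\rangle^2\,\psi(\langle w_j,x\rangle)$.
> 2. Set $\mathcal L=\{x:T(x)\ge(1-\eta)\max T\}$.
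> 3. While $\mathcal L$ is nonempty, output its highest-scoring point $x$, and delete all points within Hamming distance $d/4$ of $x$ or $-x$.

The algorithm uses neither $B$, the labels, the noise level nor any known record.

**Theorem 3 (whole-batch recovery).** Fix $K$ and $\eta\in(0,1/20]$. Let the inputs be binary, with $m\ge d$. Let the $g_{ij}$ be independent of each other and of everything else, centered, of variance $\sigma^2>0$ and sub-Gaussian norm at most $K\sigma$. There is a constant $\theta>0$ such that, if

$$\sum_ib_{ij}^2\le\theta\,\sigma^2d/m\quad\text{for every }j,\tag{7}$$

then the following hold.

1. The membership test $T(x)\ge\sigma^2/2$ has both error probabilities at most $4e^{-c\mu^2}+e^{-c\sqrt d}$.
2. If $n\ge Cm^2/d$, then with probability $1-e^{-c\sqrt d}$ Algorithm 1 outputs exactly $m$ vectors, one within Hamming distance $\eta d$ of each input. When $\Gamma$ is even, this is up to sign.
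3. For ReLU and leaky ReLU, at the same width and with the same probability, the output is exactly $\{x_1,\dots,x_m\}$.

*Outline of proof.* Put $\rho_i=\langle x_i,x\rangle/d$. The pure-noise part of $T(x)$ has mean $\sigma^2\sum_i\rho_i^2\kappa_f(\rho_i)/\kappa_f(1)$, which has an isolated peak at each input. Its fluctuations are of order $\sigma^2/\mu$, so $\mu^2\ge Cd$ controls the whole cube. For ReLU each peak is a cusp, which pins down every bit. Appendix A.2 gives the complete proof.

**Remark 3.2.** More noise makes (7) easier to satisfy. If $b=0$, the noiseless update is zero, while any $\sigma>0$ exposes the batch at this width.

For DFA with $n_{\rm out}$ outputs, $b_i$ lies in the column space of $B$. Hence $b_{ij}^2\le\tau^2P_{jj}$, where $P$ projects on that space. For Gaussian $B$, with high probability all $P_{jj}\le C(n_{\rm out}+\log n)/n$. So (7) holds for arbitrary labels and upper layers once

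$$n\ge C\,\frac{m^2}d\cdot\frac{\tau^2(n_{\rm out}+\log n)}{\sigma^2}.$$

A larger width allows arbitrary feedback. Define the *share* of record $i$ by $\pi_i=\frac1n\sum_js_{ij}^2/\|s_{\cdot j}\|^2$, with $0/0=0$.

**Theorem 4 (recovery under any noise law).** Take ReLU, binary inputs, $m\ge d$ and $n\ge m^7$. There is one algorithm, using only $(W,Y,m)$, that outputs a list with the following properties for every fixed $S$.

1. With probability $1-o(1)$, every listed vector is an input up to sign.
2. Each $x_i$ with $\pi_i\ge1/(2m)$ is listed with probability at least $1/2-o(1)$.

The $o(1)$ terms are uniform in $S$, so this covers any random $S$ independent of the inputs and of $W$. If no column vanishes, the shares sum to one and some record qualifies. If the entries are i.i.d. and nonzero, every record qualifies with high probability, by a Chernoff bound.

*Outline of proof.* As a function of $w_j$, the row $y_j$ changes only across the hyperplanes $x_i^\perp$. We test each candidate hyperplane for a jump. The jumps for $x_i$ and $-x_i$ sum to a positive second difference, so they cannot both be small. Appendix A.3 gives the complete proof.

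## 4 Privacy regimes

Theorems 2 and 3 give three regimes for the mechanism of [2]. The table assumes binary inputs, ReLU or leaky ReLU, and $m\ge Cd$. The Gaussian noise must be large enough that (7) and $\sigma^2\ge\tau^2m/(nd)$ hold. Raising it further moves neither boundary.

| Width | Membership | Reconstruction |
|---|---|---|
| $n\ll m^2/d^2$ | vanishing advantage | vanishing correlation |
| $m^2/d^2\ll n\ll m^2/d$ | revealed | vanishing correlation, even given all other records |
| $n\ge Cm^2/d$ | revealed | the whole batch, exactly |

The first entry follows from the KL bound in the proof of Theorem 2 and Pinsker's inequality. The constants are not optimized, and we report no experiments.

## 5 Conclusion and Outlooks

On Gaussian inputs, input-independent feedback noise needs batches of order $d\sqrt n/\varepsilon$ to achieve $\varepsilon\le1$ with $\delta\lesssim1/m$ in a single first-layer update. On binary inputs with ReLU and $m\gtrsim d$, strong Gaussian noise discloses the entire batch at the optimal width $m^2/d$. These limits do not apply to noise adapted to the inputs or added after the outer product.

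Three questions remain open. Our reconstruction algorithms search the whole cube, and we do not know an efficient one at width $m^2/d$. We do not know whether $m^7$ in Theorem 4 can be lowered to $m^2/d$. Finally, we assume that an update is observed, and prove nothing about releasing only the final model.

## A Complete proofs of the reconstruction results

### A.1 Geometry of a binary batch

Let $m\ge d$. By Fact 2 and Hoeffding's inequality, with probability $1-e^{-c\sqrt d}$,

$$\sum_ix_ix_i^\top\preceq CmI,\qquad|\langle x_i,x_k\rangle|\le d^{3/4}\quad(i\ne k).\tag{8}$$

For $x\in\{\pm1\}^d$, write $\rho_i=\rho_i(x)=\langle x_i,x\rangle/d$.

**Lemma 2.** Under (8), $\rho_i^2+\rho_k^2\le1+d^{-1/4}$ for $i\ne k$. For every index set $J$,

$$\sum_{i\in J}|\rho_i|^{q+2}\le(1+2d^{-1/8})\max_{i\in J}|\rho_i|^q+d^{-2}.$$

*Proof.* Apply Gershgorin's theorem to the Gram matrix of any $p$ inputs. It shows that their $\rho_i^2$ sum to at most $1+(p-1)d^{-1/4}$. The case $p=2$ is the first claim.

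Now take $p=\lceil d^{1/8}\rceil$. The $p$ largest $\rho_i^2$ sum to at most $1+2d^{-1/8}$, which gives the first term. Each remaining $\rho_i^2$ is at most $2d^{-1/8}$. These contribute at most $m(2d^{-1/8})^{q/2}\le d^{-2}$. ∎

### A.2 Extended proof of Theorem 3

Rescale so that $\sigma=1$, and condition on inputs satisfying (8). Put $V=m/d\ge1$, so that $\mu^2=n/V^2$. Define

$$z_j(x)=\sum_ig_{ij}\gamma_{ij}\rho_i,\qquad\bar z_j(x)=\sum_ib_{ij}\gamma_{ij}\rho_i,\qquad\Psi_j(x)=\psi(\langle w_j,x\rangle).$$

Then $T=T_0+T_1+T_2$, where

$$T_0=\frac1n\sum_jz_j^2\Psi_j,\qquad T_1=\frac2n\sum_jz_j\bar z_j\Psi_j,\qquad T_2=\frac1n\sum_j\bar z_j^2\Psi_j.$$

By (8), $\sum_i\rho_i^2\le CV$. So, given $(W,b)$, the $z_j$ are independent, centered and sub-Gaussian with variance proxy $CV$. By (7) and Cauchy–Schwarz, $\bar z_j^2\le C\theta$.

**The mean.** Since $\psi$ has the parity of $f$, Lemma 1 gives

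$$\Phi(x):=\mathbb ET_0(x)=\sum_i\Lambda(\rho_i),\qquad\Lambda(\rho)=\rho^2\kappa_f(\rho)/\kappa_f(1).$$

Here $\Lambda(1)=1$ and $|\Lambda(\rho)|\le|\rho|^{q+2}$. If $f$ is odd, then $\Lambda\le0$ on $[-1,0]$. Let $\rho_*=\max_i(\rho_i)_+$ in the odd case and $\rho_*=\max_i|\rho_i|$ in the even case. Lemma 2 yields

$$|\Phi(x_k)-1|\le2d^{-2},\qquad\Phi(x)\le\rho_*^q+o(1).\tag{9}$$

**Concentration.** The summands of $T_0$ are independent, with $p$-th absolute moments at most $p!(CV)^p$. Given $(W,b)$, the term $T_1$ is centered and sub-Gaussian with variance proxy $CV\theta/n$. Also $|T_2|\le C\theta$. For small $\theta$, Fact 3 gives, for each fixed $x$,

$$\mathbb P\big(|T(x)-\Phi(x)|>\eta/4\big)\le4e^{-c\mu^2}.\tag{10}$$

**Part 1.** With probability $1-e^{-c\sqrt d}$, a fresh input has all $|\rho_i|\le d^{-1/4}$, and then $|\Phi(x_0)|\le d^{-2}$. Combine this with (9) and (10).

**Part 2.** Since $\mu^2\ge Cd$, a union bound gives $|T-\Phi|\le\eta/4$ on the whole cube with probability $1-e^{-d}$. By (9),

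$$\max T\le1+\eta/4+o(1),\qquad T(x_k)\ge1-\eta/4-o(1).$$

So every input lies in $\mathcal L$. Conversely, every $x\in\mathcal L$ has $\Phi(x)\ge1-3\eta/2-o(1)$, and hence $\rho_*\ge1-2\eta$. Thus $x$ is within Hamming distance $\eta d$ of an input, up to sign in the even case.

These clusters have diameter at most $d/10$, and by (8) they are more than $d/4$ apart. In the even case $T$ is even, so clusters come in mirror pairs. Step 3 therefore outputs exactly one point per input, and that point maximizes $T$ on its cluster.

**Part 3.** Now $f$ is a positive multiple of the sign function. Let $x$ be at Hamming distance $D\in[1,d/20]$ from $x_k$. Put $r=\sqrt{D/d}$, so that $\rho_k=1-2r^2$. It suffices to show that $T(x_k)>T(x)$ for all such pairs.

We first bound the gap in the mean. The squared Hermite coefficients of the sign function are the Taylor coefficients of $\frac2\pi\arcsin$, of order $l^{-3/2}$ for odd $l$. For $l\ge r^{-2}$ we have $\rho_k^l\le e^{-2}$. Summing over $l\ge\max(q,r^{-2})$ gives $1-\Lambda(\rho_k)\ge cr$. We also have $1-\Lambda(\rho_k)\ge1-\rho_k=2r^2$.

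By Lemma 2, the other inputs contribute at most

$$2(4r^2+d^{-1/4})^{q/2}+d^{-2}\le r^2+2d^{-2}$$

to $\Phi(x)$. Indeed, the first term is at most $d^{-2}$ if $4r^2\le d^{-1/4}$, and at most $16r^2(2/5)^{q/2-1}\le r^2$ otherwise. Since $r\ge d^{-1/2}$,

$$\Phi(x_k)-\Phi(x)\ge\tfrac12\big(1-\Lambda(\rho_k)\big)-4d^{-2}\ge c_1r,\tag{11}$$

where $c_1$ does not depend on $\theta$.

We next bound the fluctuation of this gap. The operator $U$ maps bounded functions to Lipschitz ones, so $\psi$ is a multiple of the sign function plus a Lipschitz function. The signs of $\langle w_j,x\rangle$ and $\langle w_j,x_k\rangle$ differ with probability $\arccos(\rho_k)/\pi\le Cr$. Hence $\Delta_j=|\Psi_j(x)-\Psi_j(x_k)|$ satisfies $\Delta_j\le C$ and $\mathbb E\Delta_j\le Cr$. By a Chernoff bound, $\sum_j\Delta_j\le Cnr$ except with probability $e^{-cnr}$.

By (8), $\sum_i(\rho_i(x)-\rho_i(x_k))^2\le CVr^2$. So $z_j(x)-z_j(x_k)$ has conditional variance proxy $CVr^2$, and $|\bar z_j(x)-\bar z_j(x_k)|\le C\sqrt\theta\,r$. The three increments between $x$ and $x_k$ are bounded as follows.

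- For $T_0$, write each summand as $(z-z')(z+z')\Psi+z'^2(\Psi-\Psi')$, where primes denote values at $x_k$. Its $p$-th absolute moment is at most $p!(CV)^p(r^p+\mathbb E\Delta_j^p)\le p!(C'V)^pr$. By Fact 3, the increment is within $c_1r/4$ of its mean except with probability $2e^{-cr\mu^2}$.
- Given $(W,b)$ with $\sum_j\Delta_j\le Cnr$, the increment of $T_1$ is centered with variance proxy $CV\theta n^{-2}\sum_j(r^2+\Delta_j^2)\le CVr/n$. Its modulus exceeds $c_1r/4$ with probability at most $2e^{-cr\mu^2}$.
- On the same event, the increment of $T_2$ has modulus at most $C\theta r\le c_1r/4$, for small $\theta$.

With (11), this gives $\mathbb P(T(x)\ge T(x_k))\le5e^{-cr\mu^2}$. Now $r\mu^2\ge C\sqrt{Dd}$, with $C$ as large as we wish, while

$$\binom dD\le(ed/D)^D\le e^{2\sqrt{Dd}}.$$

A union bound over $k$, $D$ and $x$ leaves failure probability at most $5md\,e^{-2\sqrt d}$. ∎

### A.3 Extended proof of Theorem 4

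Let $Q(y,x)$ be the squared cosine between $y$ and $x$, with $Q(0,x)=0$. Put $\beta=d/m^2$ and $\xi=c_0\beta\sqrt d/m$, and define

$$R(x)=\frac1n\sum_jQ(y_j,x)\operatorname{sgn}\langle w_j,x\rangle\,\mathbf 1\{|\langle w_j,x\rangle|\le\xi\}.$$

The algorithm lists all $x\in\{\pm1\}^d$ with $R(x)\ge c_2\beta\xi$. The constants $c_0,c_2$ are chosen below.

**Concentration.** Let $\bar R$ be the expectation of $R$ over $W$. Given the inputs, the summands are independent, bounded by one, and nonzero with probability at most $\xi$. Since $n\beta^2\xi\ge c_0d^{7/2}$, Fact 3 and a union bound give $|R-\bar R|\le\beta\xi/d$ on the whole cube with probability $1-o(1)$.

**No false outputs.** Assume (8), fix $x$, and let $t=\langle w,x\rangle$. We can write $\langle w,x_i\rangle=\rho_it+\sqrt{1-\rho_i^2}\,Z_i$, with $Z_i$ standard normal and independent of $t$. Reflecting $w$ across $x^\perp$ preserves its law and only changes $t$ to $-t$.

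Given $|t|\le\xi$, the reflection changes the gate of an input $x_i\ne\pm x$ with probability at most $\xi|\rho_i|/\sqrt{1-\rho_i^2}$. By Lemma 2, at most one such input has $\rho_i^2>2/3$, and it has $1-\rho_i^2\ge2/d$. By (8), $\sum_i|\rho_i|\le Cm/\sqrt d$. So these probabilities sum to at most $C\xi m/\sqrt d=Cc_0\beta$.

Consequently, if $H\in[0,1]$ depends only on the gates of inputs other than $\pm x$,

$$\big|\mathbb E[H\mathbf 1_{0<t\le\xi}]-\mathbb E[H\mathbf 1_{-\xi\le t<0}]\big|\le Cc_0\beta\xi.\tag{12}$$

In particular, $|\bar R(x)|\le Cc_0\beta\xi$ whenever $x$ is not an input up to sign.

**The jump at a true input.** Fix $i$ with $\pi_i\ge1/(2m)$. Let $y_j^0(w)=\sum_{k\ne i}s_{kj}\mathbf 1\{\langle w,x_k\rangle>0\}x_k$, and set

$$J(x)=\frac1{2n}\sum_j\mathbb E_w\Big[\big(Q(y_j^0+s_{ij}x,x)-Q(y_j^0,x)\big)\mathbf 1\{|\langle w,x\rangle|\le\xi\}\Big].$$

Row $j$ equals $y_j^0+s_{ij}x_i$ on the positive side of $x_i^\perp$, and $y_j^0$ on the negative side. By (12), each one-sided window can be replaced by half of the two-sided window, so

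$$|\bar R(x_i)-J(x_i)|\le Cc_0\beta\xi.\tag{13}$$

The integrand of $J(x)+J(-x)$ is the second difference

$$\Delta_j=Q(y_j^0+s_{ij}x,x)+Q(y_j^0-s_{ij}x,x)-2Q(y_j^0,x).$$

We claim that, whenever $Q(y_j^0,x)\le1/100$,

$$\Delta_j\ge c\,\frac dm\,\frac{s_{ij}^2}{\|s_{\cdot j}\|^2}.\tag{14}$$

This is immediate if $y_j^0=0$. Otherwise let $\ell>0$ be the norm of the projection of $y_j^0$ on $x^\perp$, and put

$$a=\frac{\langle y_j^0,x\rangle}{\ell\sqrt d},\qquad u=\frac{|s_{ij}|\sqrt d}\ell,\qquad\varphi(t)=\frac{t^2}{1+t^2}.$$

Then $|a|\le1/9$ and $\Delta_j=\varphi(a+u)+\varphi(a-u)-2\varphi(a)$. If $u\le1/3$, then $\Delta_j\ge u^2/4$, because $\varphi''\ge1/4$ on $[-1/2,1/2]$. If $u>1/3$, then $\Delta_j\ge\varphi(1/3)-0.02=0.08$. Since $\ell^2\le Cm\|s_{\cdot j}\|^2$ by (8), and $d\le m$, this proves (14).

The vector $y_j^0(w)$ is independent of $x_i$, so Hoeffding's inequality gives $\mathbb P(Q(y_j^0,x_i)>1/100)\le2e^{-d/200}$. By Markov's inequality, with probability $1-o(1)$ over the inputs,

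$$\frac1n\sum_j\mathbb P_w\big(Q(y_j^0,x_i)>1/100\big)\le e^{-d/400}.\tag{15}$$

The window has probability at least $\xi/2$, and $\Delta_j\ge-2$ always. Under (8) and (15), it follows that

$$J(x_i)+J(-x_i)\ge c\,\frac dm\,\pi_i\,\xi-Ce^{-d/400}\ge8c_2\beta\xi,$$

for a constant $c_2$ that does not depend on $c_0$.

The events (8) and (15), and the law of the batch, are invariant under $x_i\mapsto-x_i$. Hence $J(x_i)\ge4c_2\beta\xi$ with probability at least $1/2-o(1)$.

Finally, choose $c_0$ so that the errors in (12) and (13) are at most $c_2\beta\xi/2$. On the concentration event, every vector that is not an input up to sign scores below the threshold. The input $x_i$ scores above it with probability at least $1/2-o(1)$. ∎
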